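# On the Cost of Being Ready to Start Again: Minimax Regret after Every History

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study repeated choice among $K$ actions with payoffs in $[0,1]$ and require regret to be small after every history. Suppose that a rule guarantees regret at most $cT+B$ over any $T$ rounds, whatever happened before. For many actions and small $c$, the least possible $B$ is asymptotically $K/(4c)$. This bound is forced by problems without noise and is attained by a rule with finitely many states.

It follows that imposing minimax regret after every history costs only a constant factor, for every discount factor $\delta$. It also follows that minimax regret with $S$ unannounced changes in $T$ rounds is of order $\min\{T,\sqrt{KST}\}$, with no logarithmic factor. When there are many actions and their means are close, we obtain the exact leading terms $\sqrt{K(1-\delta)/2}$ and $\sqrt{KST/2}$.

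JEL classification: C44, D81, D83.

## 1 Introduction

Schlag (2003), building on Berry and Fristedt (1985), asks how a decision maker without a prior should behave in a multi-armed bandit. For two actions and $\delta\le(\sqrt5-1)/2$ he finds that two rounds of memory attain minimax regret, and that the hardest problems contain no noise.

Rules that forget have a further merit, which his criterion does not measure: they can be used by someone who does not know when the current problem began. This is why Tsetlin (1961) studied finite automata in changing environments. Ordinary minimax regret evaluates a rule only in round one. It says nothing about what the rule does after a long run of misleading payoffs, or after the problem has been replaced without notice.

We therefore evaluate regret after every history. Schlag and Zapechelnyuk (2017) impose this kind of dynamic consistency when forgone payoffs are observed. In a bandit it is more demanding, since an action that looks inferior must be tried again forever. We obtain three results on what this costs.

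First, we identify the trade-off between long run regret $c$ and the cost $B$ of recovering from an arbitrary past. For many actions it is $cB\sim K/4$. As in Schlag (2003), the lower bound comes from deterministic problems. The work lies in showing that noise adds nothing to the leading term.

Second, we determine the order of minimax regret for all parameter values. Discounted regret of order $\sqrt{K(1-\delta)}$ can be guaranteed after every history. With $S$ unannounced changes in $T\ge KS$ rounds, minimax regret is of order $\sqrt{KST}$. The lower bound of this order is well known. All upper bounds known to us for noisy payoffs carry an extra factor that grows with $T/S$, even when $S$ is known (Auer et al., 2002; Audibert and Bubeck, 2010; Garivier and Moulines, 2011). The best of them is of order $\sqrt{KST\ln(KT/S)}$. Auer et al. (2019) treat unknown $S$. Qian and Wei (2026) and Zhang (2026) give recent results for noise-free payoffs.

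Third, we find the leading constants when there are many actions with close means. They give $\sqrt{K(1-\delta)/2}$ and $\sqrt{KST/2}$. Here the hardest environment repeatedly takes an inferior action and places it as far above the best action as it was below it. For comparison, exact constants in the stationary problem are known for two arms whose means sum to one (see Kobzar and Kohn, 2022).

The main idea is simple. An action is compared with an incumbent for as long as it stays ahead. When it falls behind, it rests for a time proportional to its deficit. This fixes the cost of experimenting, however poor the action is. If the action is better by $g$, then a queueing inequality of Kingman (1962) makes its expected total rest proportional to $1/g$. So the loss from waiting does not depend on $g$, and one budget serves all gaps at once. Nearly tied actions need a second device, as comparing each of them with the incumbent would take too much time.

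Several ingredients are borrowed. The running comparison is the statistic of Page (1954), and randomizing linearly in payoffs is taken from Schlag (2003). Judging actions by cumulative surplus over an aspiration level appears in Gilboa and Schmeidler (1996). The resulting frequencies resemble the inverse gap weights of Abe and Long (1999). Our use of the lowest index reached recalls Weber (1992). Hiding an improvement in a rarely sampled action is the idea behind the lower bound of Garivier and Moulines (2011).

Our constants are asymptotic in $K$, and the rule is designed for the proof rather than for use with few actions. It is tuned to $\delta$ or to $S/T$. When means need not be close, the constant in the first result is exact, but those in the third are determined only up to a factor $\sqrt2$.

Sections 2 and 3 give the model and the criteria. Section 4 states the results and proves the lower bounds. Section 5 constructs and analyzes the rule.

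## 2 Decision Problems and Rules

There are $K\ge2$ actions. A *decision problem* $D$ assigns to each action $i$ a payoff distribution on $[0,1]$ with mean $\mu_i$. Write $p=\max_i\mu_i$. The *spread* of $D$ is $\zeta(D)=p-\min_i\mu_i$. In each round the decision maker chooses an action and observes only its payoff, which is drawn independently of the past.

A *history* $\omega$ is any finite sequence of actions and payoffs. A *rule* assigns a distribution over actions to each history. We describe our rule as a randomized automaton with finitely many states. After a given history it continues from the conditional distribution of its state. After a history that it cannot generate, it restarts.

The automaton first replaces each payoff $x$ by $1$ with probability $x$ and by $0$ otherwise. This preserves means, so for upper bounds we may take $D$ to be Bernoulli.

We write $a^+=\max\{a,0\}$ and $a^-=(-a)^+$. The letter $C$ denotes absolute constants that may change from line to line, and $\asymp$ denotes equality up to absolute constant factors.

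## 3 Selection

Fix a rule. Suppose that $\omega$ has occurred and that all later payoffs are drawn from $D$. Let $a_1,a_2,\dots$ be the subsequent actions. Define

$$R_T(D|\omega)=E\sum_{t=1}^T(p-\mu_{a_t}),\qquad L_\delta(D|\omega)=(1-\delta)E\sum_{t\ge1}\delta^{t-1}(p-\mu_{a_t}).$$

We use three criteria.

* The rule *guarantees* $(c,B)$ if $R_T(D|\omega)\le cT+B$ for all $D$, $\omega$ and $T$. Let $B(K,c)$ be the infimum of the values $B$ that can be guaranteed together with $c$.
* *Sequential minimax regret* is $W(K,\delta)=\inf\sup_{D,\omega}L_\delta(D|\omega)$, where the infimum is over rules. Allowing only the empty history gives ordinary minimax regret $V(K,\delta)\le W(K,\delta)$.
* Let nature fix in advance a problem for each of $T$ rounds, with at most $S\ge1$ changes. Measure regret in each round against the best action of that round. Let $M(K,S,T)$ be the minimax value of total regret.

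We write $W_\zeta$ and $M_\zeta$ when only problems with spread at most $\zeta$ are allowed.

Discounting amounts to an independent geometric horizon, and a guarantee can be applied between any two changes. So a guarantee $(c,B)$ implies

$$W\le c+(1-\delta)B,\qquad M\le cT+(S+1)B. \tag{1}$$

The same holds within any class of problems.

## 4 General Results

The central result is the following upper bound, proved in Section 5.

**Proposition 1** *(i) For every $K\ge2$ and $h\in(0,1]$ there is a finite state rule with $R_T(D|\omega)\le C(hT+K/h)$ for all $D$, $\omega$ and $T$.*

*(ii) There are $K_0$ and a sequence $\gamma_K\to0$ with the following property. If $K\ge K_0$ and $0<h\le\lceil\ln K\rceil^{-20}$, then some finite state rule satisfies, for all $D$, $\omega$ and $T$,*

$$R_T(D|\omega)\le(1+\gamma_K)\left(hT+\frac Kh\min\left\{\frac14,\ \frac18+\zeta(D)\right\}\right).$$

Neither $1/4$ nor $1/8$ can be improved. We begin with the first.

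**Proposition 2** $B(K,c)\ge(1-C\sqrt c)\,\dfrac{K-1}{4c}$.

**Proof.** We may assume that $c$ is small. Let a rule guarantee $(c,B)$. In problem $D_1$, action 1 pays $1/2$ for sure and all others pay $0$. For $i\ne1$, problem $D_i$ differs only in that action $i$ pays $1$.

After any history, let $N$ be the number of rounds that pass before $i$ is next chosen. It has the same distribution under $D_1$ and $D_i$. Under $D_i$ each of these rounds costs at least $1/2$. Hence $E\min\{N,T\}\le a:=2(cT+B)$, and so $\Pr(N\ge T)\le a/T$. Applying this again after every $T$ rounds gives

$$EN\le\bar N:=\frac a{1-a/T}.$$

Take $T=\lceil(B+1)/\sqrt c\rceil$. Then $a/T\le2c+2\sqrt c<1$ and $\bar N\le2(B+1)(1+C\sqrt c)$.

Under $D_1$ the intervals between choices of $i$ have conditional mean at most $\bar N+1$. By optional stopping, the expected long run frequency of $i$ is at least $1/(\bar N+1)$. Each such choice costs $1/2$, so $c\ge(K-1)/(2\bar N+2)$. Rearranging proves the claim. ■

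The next bound uses noise and holds for arbitrarily small spreads.

**Proposition 3** *Fix $K\ge2$ and $\zeta>0$. Then*

$$\liminf_{\delta\to1}\frac{W_\zeta(K,\delta)}{\sqrt{1-\delta}}\ge\sqrt{\frac{K-1}2},\qquad\liminf_{S\to\infty,\ T/S\to\infty}\frac{M_\zeta(K,S,T)}{\sqrt{ST}}\ge\sqrt{\frac{K-1}2}.$$

**Proof.** Fix an integer $J\ge2$ and a number $A>0$. Let $\varepsilon\to0$ and $\varepsilon T\to\infty$. Put

$$\sigma=\sqrt{\frac{\varepsilon}{8(K-1)}},\qquad n=\lceil\varepsilon^{-7/8}\rceil.$$

*The environment.* All problems are Bernoulli. Initially one action has mean $1/2$ and the others have mean $1/2-\varepsilon^{1/4}$. After each round a change occurs with probability $\varepsilon$. At a change, nature draws an inferior action $i$ uniformly and raises its mean by twice its gap $y_i=p-\mu_i$. Every $J$-th change instead restores the initial problem.

The best action is always unique and all gaps are at least $\varepsilon^{1/4}$. A change at most doubles the spread, so all means tend to $1/2$.

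Call round $t\le T-n$ *quiet* if the problem of round $t-1$ has been in force for at least $n$ rounds and the next change is not a reset. By the law of large numbers, the expected number of quiet rounds is $(1-1/J-o(1))T$. Split expected total regret as $R_{\rm new}+R_{\rm old}$, where $R_{\rm new}$ is the part incurred in the first $n$ rounds of each problem.

*One change.* Condition on everything before a quiet round $t$. Fix an inferior action $i$ with gap $y$. Let $P$ be the law of the next $n$ rounds if the problem stays, and $P'$ their law if $i$ is raised. For $0\le j<n$ write $\pi_j=P(a_{t+j}=i)$ and $b_j=8y\sigma j$.

By the chain rule, the relative entropy of $P$ with respect to $P'$, up to the choice of $a_{t+j}$, is

$$H_j\le(1+o(1))\,8y^2\sum_{l<j}\pi_l.$$

We use the variational inequality $H_j\ge E_Pf-E_{P'}e^f+1$. Take $f=-A$ if $a_{t+j}=i$ and $f=b_j$ otherwise. This yields

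$$P'(a_{t+j}\ne i)\ge e^{-b_j}\left(1+b_j-e^{-A}-H_j-(b_j+A)\pi_j\right).$$

Multiply by $y$ and sum over $j<n$. Since $y\sigma\to0$ and $y\sigma n\to\infty$, regret under $P'$ is at least

$$\frac{2-e^{-A}-o(1)}{8\sigma}-\sum_{l<n}\beta_l\,y\pi_l, \tag{2}$$

where $\beta_l=(1+o(1))(y/\sigma)e^{-b_l}+(1+A)e^{-b_l/2}$. As $y/\sigma\to\infty$,

$$\sum_l\beta_l\le\frac{1+o(1)}{8\sigma^2}=(1+o(1))\frac{K-1}{\varepsilon}.$$

*Summing.* With probability at least $\varepsilon(1-\varepsilon)^n/(K-1)$, action $i$ is raised just before round $t$ and the new problem lasts $n$ rounds. Multiply (2) by this number and sum over $i$ and over quiet $t$. Taking expectations gives a lower bound on $R_{\rm new}$.

Now $(1-\varepsilon)^n\pi_l$ is at most the probability that the old problem is still in force in round $t+l$ and $i$ is chosen there. Such a choice contributes $y$ to $R_{\rm old}$. Its total weight in our sum is at most $\frac{\varepsilon}{K-1}\sum_l\beta_l\le1+o(1)$. So the subtracted terms total at most $(1+o(1))R_{\rm old}$, and

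$$R_{\rm new}+R_{\rm old}\ge(1-o(1))\left(1-\frac1J\right)\left(1-\frac{e^{-A}}2\right)T\sqrt{\frac{(K-1)\varepsilon}2}.$$

For the first claim take $\varepsilon=1-\delta$. If $L_\delta\le W'$ after every history, each problem contributes at most $W'/\varepsilon$ in expectation. Total regret is then at most $(1+\varepsilon T)W'/\varepsilon$.

For the second claim take $\varepsilon=S/T$ and let nature stop after $S$ changes. Count a round as quiet only if fewer than $S$ changes have occurred. This removes $o(T)$ quiet rounds in expectation and affects nothing else.

In both cases let $J,A\to\infty$. ■

**Corollary 4** *For all $K\ge2$, $\delta\in(0,1)$ and $S,T\ge1$,*

$$W(K,\delta)\asymp V(K,\delta)\asymp\min\{1,\sqrt{K(1-\delta)}\},\qquad M(K,S,T)\asymp\min\{T,\sqrt{KST}\}.$$

**Proof.** For the upper bounds use (1) and Proposition 1(i) with $h=\sqrt{K(1-\delta)}$ or $h=\sqrt{KS/T}$. If this $h$ exceeds one, the bound is trivial.

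For every $K$ and $T'$ there is a prior on Bernoulli problems under which every rule has expected regret at least $\min\{T',\sqrt{KT'}\}/C$ in $T'$ rounds (Auer et al., 2002, Theorem 5.1 and its proof). For $V$ take $T'=\lfloor1/(1-\delta)\rfloor$ and note that $\delta^{T'-1}\ge1/e$. For $M$ draw independently from this prior in $\min\{S,T\}$ blocks of equal length. ■

**Corollary 5** *(i) As $K\to\infty$, uniformly in $0<c\le\lceil\ln K\rceil^{-20}$,*

$$B(K,c)=(1+o(1))\frac K{4c}.$$

*(ii) Fix $K\ge K_0$ and $\zeta\in(0,1]$. Consider $W_\zeta/\sqrt{K(1-\delta)}$ as $\delta\to1$, and $M_\zeta/\sqrt{KST}$ as $S\to\infty$ and $T/S\to\infty$. All their limit points lie between*

$$\sqrt{\frac{K-1}{2K}}\qquad\text{and}\qquad(1+\gamma_K)\min\left\{1,\sqrt{\tfrac12+4\zeta}\right\}.$$

*Both bounds tend to $1/\sqrt2$ as $K\to\infty$ and $\zeta\to0$.*

**Proof.** For (i), combine Proposition 2 with Proposition 1(ii) at $h=c/(1+\gamma_K)$. For (ii), insert Proposition 1(ii) in (1), minimize over $h$, and use Proposition 3. ■

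## 5 A rule attaining the bounds

### 5.1 The rule

Let $\lambda=\lceil\ln K\rceil$ and $h\le\lambda^{-20}$. Throughout, $K$ is large and $o(\cdot)$ refers to $K\to\infty$, uniformly in $h$, $D$, $T$ and the state of the rule. Set

$$r=\lambda^3,\quad\ell'=K\lambda^4,\quad\ell=\ell'+K(r+1)+1,\quad n=\lceil h^{-2}\lambda^{-20}\rceil,\quad\tau=n\ell,$$

$$u=\frac{h\ell}K,\quad b=nu,\quad Z=\lambda\sqrt n,\quad q=\left\lceil\frac{\lambda^4}{h^2}\right\rceil,\quad\kappa=\frac h\lambda,\quad\Delta=\frac{\lambda^2Z}n.$$

We will use the relations

$$h\tau=Kb\sim\frac K{h\lambda^{16}},\quad Z\sim\lambda^7b,\quad\ell Z\sim\frac K{h\lambda^5},\quad\Delta\sim h\lambda^{13},\quad\Delta\tau=\lambda^2\ell Z,\quad\Delta Z=\lambda^4. \tag{3}$$

Time is divided into *epochs*. An epoch has at most $n$ *cycles* of $\ell$ rounds each. It inherits only a mixed action, called the *incumbent*, and *bonuses* $w_i\in[0,2Z]$. In the first epoch the incumbent is uniform and the bonuses are zero.

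At the start of an epoch the variables $s_i$, $z_i$ and $\Gamma$ are zero and no action is resting. Each cycle has three parts.

**Tests.** For each action $i$ in turn, choose the incumbent $r$ times and let $Y$ be the average payoff.

* If $i$ is not resting, choose it once and let $X$ be the payoff. Compute the *deficit* $d=(z_i+X-Y)^-$. Replace $s_i$ by $s_i+X-Y$ and $z_i$ by $(z_i+X-Y)^+$. Action $i$ then rests for the next $\lceil d/u\rceil$ cycles.
* If $i$ is in the $j$-th cycle of a rest, choose the incumbent once more. With probability $\lambda u$ hold a *review*, which ends the rest if $ju>Y+2/\lambda$.

**Contest.** Play the next $\ell'$ rounds of a contest that runs through the whole epoch. In its first $q$ rounds choose the incumbent, and let $\varphi$ be the average payoff plus $2\kappa$. In each later round choose the option with the highest index, breaking ties in a fixed order. The options are the incumbent, with index $\varphi$, and the $K$ *contestants*. Contestant $i$ has index

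$$\frac{w_i+U_i}{N_i},$$

where $N_i$ is the number of times it has been chosen as a contestant in this epoch and $U_i$ is its total payoff from these choices. The index is infinite if $N_i=0$.

**Guard.** Choose the incumbent once, with payoff $Y_0$. Replace $\Gamma$ by $(\Gamma+Y_0-\bar X)^+$, where $\bar X$ is the average payoff in this cycle's contest rounds.

After each cycle, the first applicable case below ends the epoch.

1. If $\Gamma\ge Z$, the epoch is *broken off* and the incumbent stays.
2. If some $z_i\ge Z$, the epoch is broken off. One such action, drawn uniformly, *takes over* as incumbent.
3. If this was cycle $n$, the epoch is *complete*. Each contestant chosen at least $q$ times is a *candidate*, scored by the average of its first $q$ payoffs. The empirical distribution of all actions played in the contest is also a candidate, scored by the average contest payoff. The candidate with the highest score becomes incumbent if its score exceeds $\varphi$.

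The next bonuses are $w_i'=(b+s_i)^+$ after a complete epoch and $w_i'=0$ otherwise. Since $s_i\le z_i$, they are at most $2Z$. All variables take finitely many values.

The tests find large improvements quickly. The part of the budget $b$ that they do not spend passes to the next contest, which finds small improvements. Reviews and the guard limit the damage done by outdated information.

### 5.2 Errors and costs

Fix a Bernoulli problem $D$ and a best action $*$. Let $m$ be the incumbent's mean and put

$$g=p-m,\qquad v=p(1-p)+1/\lambda.$$

An epoch is *fresh* if all its payoffs are drawn from $D$. It is *large* if $g\ge\Delta$ and *small* otherwise. Probabilities are conditional on the state from which we start.

The tests of different actions, and the contest with its guard, use separate draws. We imagine each of these $K+1$ processes as continuing after the epoch has ended. They are then independent.

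If contestant $i$ had index at least $\alpha\in[0,1]$ when it was last chosen, then

$$U_i\ge N_i\alpha-w_i-1. \tag{4}$$

A fresh epoch contains an *error* if one of the following happens:

* $\varphi-2\kappa$ differs from $m$, or a candidate's score differs from its mean, by more than $\kappa$;
* an action with $\mu_i\le m$ takes over;
* the guard breaks off the epoch.

**Lemma 6** *A fresh epoch contains an error with probability at most $\eta=K^{-10}$. Without an error the incumbent's mean does not fall. If the epoch is also complete, no candidate's mean exceeds that of the next incumbent by more than $4\kappa$.*

**Proof.** Without an error $\varphi\in[m+\kappa,m+3\kappa]$, and the last two claims follow. For the first claim we use the maximal form of the Azuma–Hoeffding inequality.

The first kind of error has probability at most $2(K+2)e^{-2\lambda^2}$. The second requires the centered sums of $X-Y$ for some action to reach $Z/2$ in absolute value. This has probability at most $2Ke^{-\lambda^2/8}$.

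For the third, suppose $\varphi\ge m$. By (4),

$$\sum_{i:\mu_i\le m}(m-\mu_i)N_i\le3KZ+\sum_{i:\mu_i\le m}(U_i-\mu_iN_i).$$

The last sum is a martingale with at most $\tau$ steps. It exceeds $\lambda\sqrt\tau\le KZ$ with probability at most $e^{-2\lambda^2}$. Otherwise, differences in means add at most $4KZ/\ell'\le Z/2$ to $\Gamma$ over any interval. For $\Gamma$ to reach $Z$, its martingale part must then reach $Z/4$ in absolute value. This has probability at most $2e^{-\lambda^2/16}$.

For large $K$ these bounds sum to less than $\eta$. ■

**Lemma 7** *(i) In a fresh epoch, the final values satisfy $E\sum_i(w_i'-s_i)\le(1+o(1))h\tau$.*

*(ii) Start from any state between two cycles, and let $T'$ be the number of rounds left in the epoch. Expected regret in these rounds is at most $gET'+C\ell Z$.*

**Proof.** Fix an action and one of its tests. Let $\Theta$ be the time at which a review would end the following rest if that rest were unlimited. It is independent of $d$, and the actual rest has length $\min\{\lceil d/u\rceil,\Theta\}$. Call $F=(d-u\Theta)^+$ the forgiven deficit. All rests but the last fit into $n$ cycles, so summing over the tests of this action gives

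$$\sum d\le b+1+\sum F. \tag{5}$$

We show that little is forgiven. Let $y\ge0$ and stop the $r$ draws that form $Y$ when their sum first exceeds $ry$. The overshoot is at most one, so

$$\Pr(Y>y+m+1/\lambda)\le\Pr(Y>y)\Pr(Y>m+1/\lambda-1/r)\le e^{-\lambda}\Pr(Y>y).$$

Since $d=(Y-X-z_i)^+$, integrating gives $E(d-m-1/\lambda)^+\le e^{-\lambda}Ed$. A union bound over reviews gives $\Pr(u\Theta\le m+1/\lambda)\le2\lambda e^{-2\lambda}$. Hence $EF\le o(1)Ed$, conditionally on the past of the test. With (5) and $b\to\infty$ we get $E\sum F=o(b)$.

(i) We have $-s_i=\sum d-z_i$. So $w_i'-s_i\le\max\{b,-s_i\}\le b+1+\sum F$. Sum over $i$ and use $Kb=h\tau$.

(ii) Regret is $gT'$ plus the loss relative to the incumbent. By optional stopping, the expected loss from testing $i$ is the expected decrease of $s_i$, which is at most $Z+2b$. The expected loss in the contest is $\ell'$ times the expected sum of the terms $Y_0-\bar X$. This sum is at most the final value of $\Gamma$, hence at most $Z+1$. ■

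**Lemma 8** *Suppose that $\rho$ actions are strictly better than the incumbent of a fresh epoch. Given that one of them takes over, with probability at least $1/2$ at most $\rho/2$ actions are strictly better than the new incumbent.*

**Proof.** Let $t_i$ be the cycle in which $z_i$ first reaches $Z$. Index the draws $X,Y,\Theta$ by the number of the test. Raising the payoffs $X$ raises each value of $z_i$, lowers each deficit and shortens each rest. So $t_i$ is stochastically decreasing in $\mu_i$.

The $t_i$ are independent of each other and of the guard, and ties are broken uniformly. Represent each $t_i$ by its quantile function and a uniform variable. If $\mu_i\ge\mu_j$, exchanging the uniform variables and tie-breaking ranks of $i$ and $j$ turns a takeover by $j$ into one by $i$. Thus better actions are at least as likely to take over. The best $\lceil\rho/2\rceil$ actions therefore account for at least half of the probability. ■

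### 5.3 Large gaps

We use the following inequality of Kingman (1962). Let $\xi_1,\xi_2,\dots$ be i.i.d. with positive mean and finite variance, and let $Q=\sup_{j\ge0}\{-(\xi_1+\dots+\xi_j)\}$. Then $EQ\le\operatorname{Var}\xi_1/(2E\xi_1)$.

The strong Markov property gives $\Pr(Q>y+y')\ge\Pr(Q>y)\Pr(Q>y')$ for $y,y'\ge0$. Integrating over $y'$ gives $E(Q-y)^+\ge\Pr(Q>y)EQ$. Therefore

$$E\min\{Q,y\}\le\frac{\operatorname{Var}\xi_1}{2E\xi_1}\Pr(Q\le y). \tag{6}$$

**Lemma 9** *Start from any state between two cycles of a large epoch, with $T'$ as in Lemma 7. Then*

$$gET'\le\frac Kh\,g\left(m+\frac6\lambda\right)+\frac{Kv}{2h}\Pr(*\text{ takes over})+C\ell Z.$$

*At the start of an epoch the first term can be omitted.*

**Proof.** Let $t_0$ be the number of cycles left in the current rest of $*$. It is zero at the start of an epoch. After $(m+3/\lambda)/u$ cycles, each further cycle ends the rest with probability at least $\lambda u/2$. Hence $uEt_0\le m+6/\lambda$.

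Let $\xi_j$ be the future values of $X-Y$ in the tests of $*$. They have mean $g$ and variance at most $v$. Let $\nu$ be the first $j$ with $\xi_1+\dots+\xi_j\ge Z$, and put $\nu_0=\lceil2Z/g\rceil$. Wald's identity and Hoeffding's inequality give

$$E\nu\le\frac{Z+1}g,\qquad\Pr(\nu>\nu_0)\le e^{-gZ/4}\le e^{-\lambda^4/4}.$$

The future deficits of $*$ sum to at most $Q$. So $z_*$ reaches $Z$ within $t_0+2\nu+Q/u$ cycles.

Let $t^\circ$ be the number of cycles the epoch would still last if $z_*$ were ignored. Put $y=u(t^\circ-t_0-2\nu_0-1)$, which is independent of the $\xi_j$. Then

$$T'/\ell\le t_0+\min\{Q,y^+\}/u+2\nu+2\nu_0+1.$$

If $Q\le y$ and $\nu\le\nu_0$, then $*$ takes over. Now multiply by $g\ell$, take expectations, and apply (6) given $y$. The claim follows from $\ell/u=K/h$ and $(K/h)e^{-\lambda^4/4}\le\ell Z$. ■

### 5.4 Small gaps

Consider a fresh epoch. A full contest has $N=n\ell'-q$ rounds that are decided by indices. Give each option its own sequence of payoffs, and let the *reduced contest* be the one without contestant $*$. The actual contest makes the choices of the reduced contest in the same order, with choices of $*$ inserted.

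Let $\alpha$ be the lowest index chosen in the first $N-q+1$ index rounds of the reduced contest. Then $\alpha\ge\varphi$. Define

$$x=\min\{g,(p-\alpha)^+\}.$$

This number depends neither on $w_*$ nor on the payoffs of contestant $*$. We show that it bounds regret from above and the chance of finding $*$ from below.

**Lemma 10** *(i) In a fresh small epoch, expected regret in the contest is at most $\tau Ex+\sum_iw_i+o(h\tau)$.*

*(ii) If the index of $*$ always exceeds $\alpha$, then $*$ is chosen at least $q$ times in a full contest.*

**Proof.** For (ii), the choice with index $\alpha$ is never made. So the other options receive at most $N-q$ index rounds.

For (i) we may run the contest in full, since regret in each round is nonnegative. Call a contestant *far* if $p-\mu_i>h\sqrt K$ and *near* otherwise. By optional stopping, expected regret from contestant $i$ is $E(N_ip-U_i)$. Note also that $E|\varphi-m|\le3\kappa$.

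In the first $N-q$ index rounds every chosen index is at least $\alpha$. For a near contestant, (4) applied to these rounds gives

$$N_ip-U_i\le N_i(p-\alpha)^++w_i+1.$$

If the incumbent is chosen in these rounds, then $\varphi\ge\alpha$ and so $g\le(p-\alpha)^++(\varphi-m)^+$. Moreover $(p-\alpha)^+\le x+(m-\varphi)^+$. In these rounds, near contestants and the incumbent therefore cost at most

$$\tau Ex+3\kappa\tau+\sum_{\rm near}(w_i+1).$$

In the other $2q$ rounds they cost at most $2qh\sqrt K=o(h\tau)$.

Let $R_{\rm far}$ be the expected regret from far contestants in the whole contest, and $N_{\rm far}$ the expected number of their choices. Every chosen index is at least $\varphi$, so (4) gives

$$R_{\rm far}\le\Delta N_{\rm far}+3\kappa\tau+\sum_{\rm far}(w_i+1).$$

Also $N_{\rm far}\le R_{\rm far}/(h\sqrt K)$. By (3) and $w_i\le2Z$ it follows that $R_{\rm far}\le\sum_{\rm far}w_i+o(h\tau)$.

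Adding the bounds and using $K=o(h\tau)$ proves (i). ■

We now index epochs by $k$. Epoch $k$ is a *success* if $g_k>4\kappa\ge g_{k+1}$.

**Lemma 11** *Let epoch $k-1$ be fresh and small. Let $A$ be the event that epochs $k-1$ and $k$ are complete and $4\kappa<g_k\le g_{k-1}$. Let $G$ be the event that at least one of the following holds: epoch $k-1$ is a success through a takeover by $*$; epoch $k$ is a complete success; epoch $k$ contains an error. Then, given the state at the start of epoch $k-1$,*

$$\tau E[x_k\mathbf 1_A]\le(1+o(1))\frac{Kv}{2h}\Pr(G).$$

**Proof.** Condition on all draws except those for the tests of $*$ in epoch $k-1$ and for contestant $*$ in epoch $k$.

Consider the run in which $z_*$ is ignored in epoch $k-1$. Let $A'$ be the event that, in this run, epoch $k-1$ is complete, $4\kappa<g_k\le g_{k-1}$, and no $z_i$ would reach $Z$ in $n$ cycles of epoch $k$. Both $A'$ and the value $x$ of $x_k$ in this run are determined by the conditioning. We have $A\subset A'$, and $x_k=x$ on $A$.

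Assume $A'$ and $x>0$. Put $\theta=2x/v\le2\lambda\Delta$. Let $\xi$ be either the term $X-Y$ of a test of $*$ in epoch $k-1$, or a payoff of contestant $*$ minus $p-x$. In both cases $|\xi|\le1$ and $x\le E\xi\le\Delta$. Also

$$e^\theta E\xi^2\le e^\theta\left(p(1-p)+1/r+\Delta^2\right)\le v.$$

Hence

$$Ee^{-\theta\xi}\le1-\theta x+\theta^2v/2=1. \tag{7}$$

In particular $Ee^{-\theta s_*}\le1$, where $s_*$ is taken after $n$ cycles of epoch $k-1$.

If $z_*$ reaches $Z$ in these cycles, then $*$ takes over and $G$ occurs. Otherwise epoch $k-1$ is complete and the next bonus satisfies $w_*\ge b+s_*$. By (7) and the maximal inequality for nonnegative supermartingales, the index of $*$ then falls to $p-x$ or below with probability at most $e^{-\theta w_*}$.

Suppose that it does not. Since $p-x\ge\alpha$, Lemma 10(ii) applies. So either epoch $k$ contains an error, or it is complete with $*$ as a candidate. In the second case it is a success by Lemma 6. Either way $G$ occurs.

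The conditional probability that $G$ fails is thus at most $Ee^{-\theta(b+s_*)}\le e^{-\theta b}$. By (3), $\theta b=o(1)$. Hence

$$1-e^{-\theta b}=(1-o(1))\frac{2h}{Kv}\,\tau x.$$

Taking expectations completes the proof. ■

### 5.5 Proof of Proposition 1

**Part (ii).** Start from any state and finish the current cycle, at a cost of at most $\ell=o(K/h)$. Let epoch 0 be what remains of the epoch then in progress. Epochs $1,2,\dots$ are fresh.

Let $k^*$ be the last epoch that starts within $T$ rounds. It suffices to bound the expected regret $R$ in epochs $0,\dots,k^*$. Call a quantity *negligible* if it is $o(hT+K/h)$.

*Step 1: counting.* Among epochs $1,\dots,k^*+1$, let $N_e$ be the expected number with an error and $N_b$ the expected number broken off. At most $T/\tau+2$ of these epochs are complete, so Lemma 6 gives

$$N_e\le\eta(T/\tau+2+N_b).$$

An epoch that is broken off without an error ends in a takeover by a better action. Between errors, the number of actions better than the incumbent never rises, and it can be halved at most $1+\log_2K$ times. By Lemma 8,

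$$N_b\le N_e+C\lambda(1+N_e).$$

Thus $N_e\le C\eta(T/\tau+\lambda)$ and $N_b\le C\lambda(1+\eta T/\tau)$. By (3),

$$\frac KhN_e\quad\text{and}\quad\lambda^2\ell Z\,(1+N_e+N_b)\quad\text{are negligible.} \tag{8}$$

Any two successes are separated by an error. So the expected number of successes in epochs $0,\dots,k^*+1$ is at most $1+N_e$. Write it as $P_L+P_S$, according to whether the successful epoch is large or small.

*Step 2: large epochs.* Let $R_L$ be the expected sum of gap times length over the large epochs up to $k^*$. Let $N_L$ be their expected number. Lemma 9 gives

$$R_L\le\frac Kh\left(g_0m_0+\frac6\lambda+\frac v2P_L\right)+C\ell ZN_L.$$

Each fresh complete large epoch contributes at least $\Delta\tau=\lambda^2\ell Z$ to this sum. So $\ell ZN_L\le\lambda^{-2}R_L+\ell Z(1+N_b)$. By Lemma 7(ii) and (8), expected regret in large epochs is at most

$$(1+o(1))\frac Kh\left(g_0m_0+\frac v2P_L\right)+\text{negligible terms}.$$

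*Step 3: small epochs.* Call epoch $k\ge2$ *regular* if epoch $k-1$ is small, complete and without error. This is known at the start of epoch $k$, and a regular epoch is itself small.

Two passages from a large to a small epoch are separated by an error. So the expected number of small epochs that are not regular is at most $C(1+N_e+N_b)$. By Lemma 7(ii) each costs at most $C\lambda^2\ell Z$, which is negligible in total.

At most $T/\tau$ epochs up to $k^*$ are regular, since each follows a complete epoch. At most $2\tau/\lambda$ rounds of an epoch lie outside the contest. By Lemma 10(i), expected regret in a regular epoch is at most

$$\frac{2\tau}\lambda g_k+\Big(\sum_iw_i-E\sum_is_i\Big)+\tau Ex_k+o(h\tau). \tag{9}$$

We sum the first three terms over regular epochs.

*First term.* The empirical distribution of the previous contest was a candidate. By Lemma 6, $g_k$ is at most $4\kappa$ plus the regret per round in that contest. These terms total at most $3R/\lambda+o(hT)$.

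*Second term.* The bonuses of a regular epoch were produced by the preceding small epoch. If that epoch is not regular, they sum to at most $2KZ$, and these cases are negligible by (8). Otherwise we assign them to that epoch and apply Lemma 7(i). These terms total at most $hT$ plus negligible terms.

*Third term.* Epochs with $g_k\le4\kappa$ contribute at most $4\kappa T$. Epochs that are broken off contribute at most $\Delta\tau N_b$. Both amounts are negligible. The remaining epochs are covered by Lemma 11. When we sum that lemma over $k$, each success in a small epoch is counted at most once, because an epoch cannot both be complete and end in a takeover. The sum is at most $(1+o(1))\frac{Kv}{2h}(P_S+N_e)$.

*Step 4: conclusion.* Add Steps 2 and 3. Move $3R/\lambda$ to the left, and use $P_L+P_S\le1+N_e$ and (8). This gives

$$R\le hT+\frac Kh\left((p-m_0)m_0+\frac{p(1-p)}2\right)+o\left(hT+\frac Kh\right).$$

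The expression in the large parentheses is at most

$$\frac{p^2}4+\frac{p(1-p)}2=\frac{p(2-p)}4\le\frac14.$$

It is also at most $\zeta(D)+1/8$, since $m_0$ is an average of the $\mu_i$. This proves (ii).

**Part (i).** If $K<K_0$, add copies of one action until there are $K_0$ actions. This changes only the constant. By (ii), it remains to treat large $K$ and $\lambda^{-20}<h\le1$.

Here we drop the tests and the guard. Each epoch is a single contest of $\tau=\lceil\sqrt K/h\rceil$ rounds, with $q$ and $\kappa$ as before. Note that $q=o(\sqrt K)$. Each action is admitted as a contestant independently with probability $K^{-1/2}$ and receives bonus 1. The incumbent is updated as after a complete epoch. Only the first kind of error can occur, and Lemma 6 still holds.

Repeat the proof of Lemma 10(i), treating all contestants as near and charging one for each of the $2q$ exceptional rounds. Expected regret in a fresh epoch is at most

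$$\tau Ex+3\kappa\tau+2\sqrt K+2q\le\tau Ex+Ch\tau.$$

The number $x$ is independent of the admission and the payoffs of $*$. By Hoeffding's lemma, a payoff of $*$ minus $p-x$ satisfies $Ee^{-8x\xi}\le1$. So if $*$ is admitted, its index stays above $p-x$ with probability at least $1-e^{-8x}\ge x/2$. If $g>4\kappa$, Lemmas 10(ii) and 6 then give

$$\tau Ex\le\frac{4K}h\Pr(\text{success or error}).$$

If $g\le4\kappa$, then $\tau x\le4\kappa\tau$.

The expected number of errors is at most $\eta(T/\tau+1)$, and successes are again separated by errors. The epoch in progress at the start costs at most $\tau$. Summing over epochs gives $R_T\le C(hT+K/h)$. ■

## References

[1] Abe, N. and P.M. Long (1999), "Associative Reinforcement Learning Using Linear Probabilistic Concepts," *Proc. 16th Int. Conf. on Machine Learning*.

[2] Audibert, J.-Y. and S. Bubeck (2010), "Regret Bounds and Minimax Policies under Partial Monitoring," *J. Mach. Learn. Res.* **11**, 2785-836.

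[3] Auer, P., N. Cesa-Bianchi, Y. Freund and R.E. Schapire (2002), "The Nonstochastic Multiarmed Bandit Problem," *SIAM J. Comput.* **32**, 48-77.

[4] Auer, P., P. Gajane and R. Ortner (2019), "Adaptively Tracking the Best Bandit Arm with an Unknown Number of Distribution Changes," *Proc. 32nd Conf. on Learning Theory*.

[5] Berry, D.A. and B. Fristedt (1985), *Bandit Problems: Sequential Allocation of Experiments*, Chapman and Hall, London.

[6] Garivier, A. and E. Moulines (2011), "On Upper-Confidence Bound Policies for Switching Bandit Problems," *Proc. 22nd Int. Conf. on Algorithmic Learning Theory*.

[7] Gilboa, I. and D. Schmeidler (1996), "Case-Based Optimization," *Games Econ. Behav.* **15**, 1-26.

[8] Kingman, J.F.C. (1962), "Some Inequalities for the Queue GI/G/1," *Biometrika* **49**, 315-24.

[9] Kobzar, V.A. and R.V. Kohn (2022), "A PDE-Based Analysis of the Symmetric Two-Armed Bernoulli Bandit," arXiv:2202.05767.

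[10] Page, E.S. (1954), "Continuous Inspection Schemes," *Biometrika* **41**, 100-15.

[11] Qian, J. and C.-Y. Wei (2026), "Achieving Optimal Static and Dynamic Regret Simultaneously in Bandits with Deterministic Losses," arXiv:2602.07418.

[12] Schlag, K.H. (2003), "On the Value of Randomizing and Limiting Memory in Repeated Decision-Making under Minimal Regret," Mimeo, European University Institute.

[13] Schlag, K.H. and A. Zapechelnyuk (2017), "Dynamic Benchmark Targeting," *J. Econ. Theory* **169**, 145-69.

[14] Tsetlin, M.L. (1961), "On the Behaviour of Finite Automata in Random Media," *Automation and Remote Control* **22**, 1210-19.

[15] Weber, R. (1992), "On the Gittins Index for Multiarmed Bandits," *Ann. Appl. Probab.* **2**, 1024-33.

[16] Zhang, X. (2026), "Variance-Aware Non-Stationary Bandits: All-Budget Regret Bounds and Adaptation Costs," arXiv:2610.26116.
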